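\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tf}{\tilde f}
\newcommand{\dr}{\texttt{Dr.k-NN}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{\Large\bf Exact Limits of Label-Monotone Classification under Gaussian Priors,\\ with Consequences for Distributionally Robust $k$-Nearest Neighbors}
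\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributionally robust nearest neighbor methods compute their voting weights from the training labels. We ask how much this can gain over classical weights. For two classes, a fixed transport price and fixed class weights, the robust classifiers are \emph{label-monotone}: changing a training label to $+$ never makes the prediction $+$ less likely. We bound all such rules at once. For logistic labels and a unit-variance Gaussian prior with continuous covariance and a random intercept, on any compact feature space, we find the least average excess risk of a monotone rule at each query, including its leading constant. For uniform features on the $d$-sphere and a class of smooth isotropic priors that includes logistic regression, this risk has order $n^{-4/(d+4)}$. It is attained, constant included, by Samworth's weighted nearest neighbor classifier. For the same priors, when $d\to\infty$ and $n^{1/d}$ converges, unweighted $k$-NN is asymptotically optimal among monotone rules. Every monotone rule needs at least $(8\pi\varepsilon)^{-d/2}$ examples to learn noiseless halfspaces to error $\varepsilon$. The lower bounds on the sphere extend to robust $k$-NN with arbitrarily tuned radii, provided the tuning is shared by many independent clusters.
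\end{abstract}

\section{Introduction}

Nearest neighbor rules are a common choice when labels are scarce, and their accuracy depends on how the neighbors are weighted. Classical weights use only the positions of the samples. Samworth \cite{samworth} found the asymptotically best nonnegative weights that depend on rank. Zhu, Xie, Zhang, Gao and Xie \cite{zhu} proposed a more flexible scheme, \dr. It computes least favorable distributions (LFDs) in Wasserstein balls around the classes and uses their masses as class-dependent weights. They argue that this can generalize better than $k$-NN.

This raises a basic question: can robust weights outperform the best classical ones? Each robust weight depends on all the labels through a linear program, so lower bounds for linear votes do not apply. Lower bounds for arbitrary learners do apply, but they say little in models that some learner finds easy.

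An example shows what is at stake. Draw features uniformly from the unit sphere in $\R^{401}$ and label them by $\sign(b+\ip{a}{x})$, where $b$ and the coordinates of $a$ are independent standard normals. With a billion examples, any halfspace consistent with the data has expected error below $10^{-4}$ \cite[Ch.~12]{dgl}. We will see that \dr, at any fixed transport price, class weights and $k$, has expected error above $14\%$. The cause is a property that it shares with many other methods: a positive example never counts against a positive prediction.

We call such rules label-monotone and prove that the two-class robust classifiers are of this kind (Theorem~\ref{thm:mono}). We then study the best monotone rule when the regression function is drawn from a Gaussian prior. For logistic labels on a general compact space, its excess risk is governed by a least squares problem with nonnegative weights that do not depend on the labels (Theorem~\ref{thm:general}). On the sphere, for the smooth isotropic priors of Section~\ref{sec:priors}, the optimum is attained by familiar algorithms. In fixed dimension it is Samworth's classifier (Theorem~\ref{thm:fixed}). In high dimension it is unweighted $k$-NN, and with subexponentially many samples no monotone rule asymptotically improves on predicting the most frequent label (Theorem~\ref{thm:high}). Finally, we treat \dr{} as originally formulated, with radii chosen from the data, on a mixture of many independent clusters (Theorem~\ref{thm:tuned}).

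The lower bounds rest on one observation. Perturb the regression function upward near the query and downward elsewhere. An unrestricted learner detects the change from the distant labels. A monotone learner can only react to those labels in the wrong direction, so it does no better than a learner that discards them.

\paragraph{Related work.}
The closest result is that of Samworth \cite{samworth}, who optimizes over nonnegative rank weights for a fixed smooth distribution, and shows that signed weights give faster rates under more smoothness. Theorem~\ref{thm:fixed} enlarges the competing class from linear votes to all monotone procedures, with risk averaged over a prior. Anava and Levy \cite{anava} choose nonnegative weights by minimizing an error bound. Linear estimators are known to be nearly minimax over convex smoothness classes \cite{donoho,fan}. There the size of the model limits every estimator, whereas our bounds hold even in models with $d+2$ parameters. The least squares problem in Theorem~\ref{thm:general} is known in geostatistics as positive kriging \cite{barnes}.

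Limits on the order of accuracy are classical for positive linear operators \cite{korovkin} and for monotone difference schemes \cite{hhl}. Corollary~\ref{cor:rate} is a statistical counterpart. The idea that tolerance to helpful changes in the data has a statistical price appears in the work of Moitra, Perry and Wein on community detection \cite{mpw}.

The robust classifier of \cite{zhu} builds on Wasserstein robust testing \cite{gao}. Our proof of its monotonicity uses standard lattice arguments \cite{topkis}. Submodularity of adversarial risk appears in \cite{bgm}, and a related comparison principle for transport problems in \cite{jkt}. Recent work bounds the geometric error of adversarial training \cite{mms} and finds minimax rates for adversarial risk \cite{zpy}. We study the ordinary misclassification risk.

\section{Monotone Rules and Distributionally Robust $k$-NN}

This section defines the class of rules, recalls the robust formulation, and specifies the statistical model. Labels take values in $\{-1,+1\}$ throughout. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

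\subsection{Label-monotone classifiers}

A rule is a measurable function $\varphi(x;x_1,y_1,\dots,x_n,y_n)\in[0,1]$, the probability of predicting $+1$ at the query $x$. It is \emph{monotone} if it is nondecreasing in each $y_i$. Its dependence on the features is arbitrary. It may use unlabeled data, independent randomness, and full knowledge of the prior introduced below.

Votes with nonnegative label-independent weights are monotone. So are label propagation on a graph built from the features, mixtures of monotone rules, and rules that relabel the sample monotonically before voting. Tied votes are always decided by a fair coin.

\subsection{Distributionally robust $k$-NN}

Let $c$ be a metric on the features, possibly taking the value $\infty$, and let $\mathcal W$ be its Wasserstein distance of order one. Let $\widehat P^+,\widehat P^-$ be the empirical distributions of the classes. The LFDs of \cite[Theorem 1]{zhu} solve
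\begin{equation}\label{eq:lfd}
\min_{p^+,p^-}\ \sum_{i=1}^n\max(p_i^+,p_i^-)
\quad\text{subject to}\quad \mathcal W(p^\pm,\widehat P^\pm)\le\vartheta_\pm ,
\end{equation}
over probability vectors on the sample. \dr{} predicts the sign of the sum of $\nu_i=p_i^+-p_i^-$ over the $k$ nearest neighbors of the query.

For class weights $\omega_\pm>0$, put $\sigma_i=\omega_{y_i}y_i$. For $u\in\R^n$, define the transport norm
\[
T(u)=\sup\{\ip{u}{g}:\ |g_i-g_j|\le c(x_i,x_j)\text{ for all }i,j\}\in[0,\infty].
\]
The radii in \eqref{eq:lfd} can be exchanged for a price $\lambda$ on transport.

\begin{prop}\label{prop:price}
Let $\omega_\pm$ be the reciprocals of the class counts. Among the solutions of \eqref{eq:lfd}, take one for which $\nu=p^+-p^-$ has the least $T(\sigma-\nu)$. Then for some $\lambda>0$, the vector $\nu$ minimizes
\begin{equation}\label{eq:price}
\norm{\nu}_1+\lambda T(\sigma-\nu).
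\end{equation}
\end{prop}

By \emph{\dr{} at a fixed price} we mean that $\lambda,\omega_\pm,k$ are chosen without looking at the labels, and that $\nu$ is the minimizer of \eqref{eq:price} of least Euclidean norm.

One can also classify with the robust test itself. Let $\mathcal S$ be a finite set that contains the sample points and does not depend on the labels. Let $c_\pm:\mathcal S\times\mathcal S\to[0,\infty]$ vanish on the diagonal. The penalized worst-case risk of $g:\mathcal S\to[0,1]$ is
\begin{equation}\label{eq:test}
L_y(g)=\omega_+\sum_{y_i=+1}\max_{z\in\mathcal S}\{1-g(z)-c_+(z,x_i)\}
+\omega_-\sum_{y_i=-1}\max_{z\in\mathcal S}\{g(z)-c_-(z,x_i)\}.
\end{equation}
For $c_\pm=\lambda_\pm c$, this is the dual problem of \cite[Section 3.3]{zhu} with its multipliers fixed. Other costs give Wasserstein penalties of higher order, and adversarial training.

\subsection{Gaussian priors and risk}\label{sec:priors}

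Let $\Xi$ be a compact metric space with a probability measure $\mu$ of full support. Let $f$ be a measurable centered Gaussian field on $\Xi$ with covariance $K$. We always assume:
\begin{itemize}
\item[(A)] $K$ is continuous, $K(x,x)=1$, and $K-a_0$ is a covariance for some $a_0>0$.
\end{itemize}
The last condition says that $f$ has a random intercept. The features $X_1,\dots,X_n$ are i.i.d.\ with law $\mu$, independent of $f$. Given $f$ and the features, the labels are independent with means $G(f(X_i))$. The link $G:\R\to[-1,1]$ is odd, nondecreasing and not identically zero. Logistic labels correspond to $G(t)=\tanh(\beta t)$ with $\beta>0$, and noiseless labels to $G=\sign$.

The error and the excess risk of a rule at $x$, averaged over $f$ and the sample, are
\[
\Err_n(\varphi,x)=\tfrac12-\tfrac12\E[G(f(x))(2\varphi-1)],\qquad
\Reg_n(\varphi,x)=\Err_n(\varphi,x)-\tfrac12+\tfrac12\E|G(f(x))| .
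\]
We write $\Err_n^*(x)$ and $\Reg_n^*(x)$ for their infima over all monotone rules. Lower bounds on these averages are also lower bounds for the worst case over $f$.

Our explicit results concern the following special case.
\begin{itemize}
\item[(S)] $\Xi$ is the sphere $\Sp^d\subset\R^{d+1}$ with $d\ge2$, $\mu$ is uniform, and $K(x,z)=\kappa(\ip{x}{z})$. Here $\kappa(q)=\sum_{p\ge0}a_pq^p$, with $a_p\ge0$, $\sum a_p=1$ and $\sum p^6a_p<\infty$. On $[-1,1]$, the function $\kappa$ is nonnegative, nondecreasing, convex and not constant.
\end{itemize}
If $a_0$ were zero, $\kappa$ would vanish on $[-1,0]$ and hence everywhere, so (S) implies (A). Examples are the Gaussian kernels $e^{\gamma(q-1)}$ and the polynomial kernels $((1+q)/2)^p$. The case $p=1$ gives $f(x)=(b+\ip{a}{x})/\sqrt2$, that is, logistic regression or halfspaces. Under (S) the two infima do not depend on $x$, and we omit it.

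\section{Theoretical Properties}\label{sec:theory}

We first show that the robust classifiers are monotone and then determine what monotone rules can achieve. The proofs are in Appendix~\ref{app}.

\subsection{Robust classifiers are monotone}

\begin{thm}\label{thm:mono}
Fix the features, the costs, the price and the class weights.
\begin{enumerate}
\item[(a)] The minimizer of \eqref{eq:price} of least Euclidean norm is coordinatewise nondecreasing in the labels. Hence \dr{} at a fixed price is monotone for every $k$.
\item[(b)] On each of $[0,1]^{\mathcal S}$ and $\{0,1\}^{\mathcal S}$, the function \eqref{eq:test} has a least and a greatest minimizer. Both are nondecreasing in the labels, so their nearest neighbor extensions are monotone rules.
\end{enumerate}
\end{thm}

\subsection{The best monotone rule}

The following lemma removes the monotonicity constraint by comparing with an oracle that sees only some of the labels.

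\begin{lemma}\label{lem:oracle}
Fix $x$ and a function $s$ with $s(x)=1$, which may depend on the features. Put $u=f(x)$ and $f^\circ=f-us$. Let $\cF$ be generated by the features, the field $f^\circ$, and the labels $Y_i$ with $s(X_i)>0$. Every monotone rule satisfies
\[
\E[G(u)(2\varphi-1)\mid\cF]\le\big|\E[G(u)\mid\cF]\big| .
\]
\end{lemma}

With the best choice of $s$, the lemma is asymptotically tight. Define
\begin{equation}\label{eq:v}
v_n(x)=\min_{w\in L^2(\mu),\ w\ge0}\Big\{\E\Big(f(x)-\int wf\,d\mu\Big)^2+\frac1{n\beta^2}\int w^2\,d\mu\Big\}.
\end{equation}
The two terms are the squared bias and the variance of a linearized vote with weights $w$.

\begin{thm}\label{thm:general}
Assume (A) and $G(t)=\tanh(\beta t)$. For every $x\in\Xi$:
\begin{enumerate}
\item[(a)] $\Reg_n^*(x)\ge\frac{\tanh\beta}{25}\,v_n(x)$ for all $n\ge1$;
\item[(b)] $\Reg_n^*(x)=(1+o(1))\,\dfrac{\beta}{2\sqrt{2\pi}}\,v_n(x)$ as $n\to\infty$.
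\end{enumerate}
\end{thm}

The upper bound uses the minimizing weights in \eqref{eq:v}. The only departure from a linear vote concerns distant samples, whose total weight tends to zero. They are pooled into finitely many groups, and each group average is passed through a fixed nondecreasing function.

Write $\delta(z,z')=(\E(f(z)-f(z'))^2)^{1/2}$. The next result holds however smooth $f$ is, and however few parameters it has.

\begin{cor}\label{cor:rate}
In the setting of Theorem~\ref{thm:general}, suppose that $\mu\{z:\delta(x,z)\le r\}\le Br^d$ for all $r>0$. Then $\Reg_n^*(x)\ge c_0\,n^{-4/(d+4)}$ for all $n$, where $c_0>0$ depends only on $a_0$, $\beta$ and $B$.
\end{cor}

\subsection{Optimal weights in fixed dimension}

Samworth's classifier \cite{samworth} gives the $i$-th nearest neighbor the weight
\begin{equation}\label{eq:sam}
w_i=\frac1k\Big[1+\frac d2-\frac{d}{2k^{2/d}}\big(i^{1+2/d}-(i-1)^{1+2/d}\big)\Big],\qquad 1\le i\le k .
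\end{equation}
Let $c_d$ be $2^{d/2}$ times the volume of the unit ball of $\R^d$, divided by the area of $\Sp^d$. Set
\[
\Gamma^2=\Big(1+\frac2d\Big)\kappa''(1)+\kappa'(1)-\kappa'(1)^2,\qquad
\tau_n=\Big(\frac{(d+2)(d+4)}{2d\,c_d\,\beta^2\Gamma^2\,n}\Big)^{2/(d+4)} .
\]

\begin{thm}\label{thm:fixed}
Assume (S) with $d$ fixed, and let $G(t)=\tanh(\beta t)$. Then $\Gamma^2>0$ and
\[
\Reg_n^*=(1+o(1))\,\frac{\beta}{2\sqrt{2\pi}}\cdot\frac{d}{d+4}\,\Gamma^2\tau_n^2 .
\]
The classifier with weights \eqref{eq:sam} and $k=\lceil nc_d\tau_n^{d/2}\rceil$ has excess risk $(1+o(1))\Reg_n^*$.
\end{thm}

In this model, then, no rule in Theorem~\ref{thm:mono} improves even the leading constant of the classical weights, whatever transport cost it uses.

\subsection{Few samples in high dimension}

For $\rho\in[0,1)$, let $U,V$ be jointly standard normal with correlation $\kappa(\rho)/\sqrt{\kappa(\rho^2)}$, and define
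\[
e(\rho)=\tfrac12-\tfrac12\E[G(U)\sign V].
\]
Let $\hat\rho=\max(0,\ip{x}{X_1},\dots,\ip{x}{X_n})$ measure the closeness of the nearest neighbor.

\begin{thm}\label{thm:high}
Assume (S), with any link $G$.
\begin{enumerate}
\item[(a)] $\Err_n^*\ge\E\,e(\hat\rho)$ for all $n$ and $d$.
\item[(b)] Fix $\kappa$ and $G$. If $d,n\to\infty$ and $n^{1/d}\to\alpha\in[1,\infty)$, then $\Err_n^*\to e\big(\sqrt{1-\alpha^{-2}}\big)$. Unweighted $k$-NN attains this limit whenever $k\le n$, $k\to\infty$ and $k^{1/d}\to1$.
\end{enumerate}
\end{thm}

When $\log n=o(d)$ one may take $k=n$. An asymptotically optimal monotone rule then ignores the query altogether.

\begin{cor}\label{cor:half}
For noiseless halfspaces on $\Sp^d$, that is, $\kappa(q)=(1+q)/2$ and $G=\sign$, we have $e(\rho)=\frac14-\frac1\pi\arctan\rho$. For all $n\ge1$ and $d\ge2$,
\[
\Err_n^*\ge\max\Big\{\frac14-\frac1\pi\sqrt{\frac{2\log(n+1)}{d+1}},\ \frac{n^{-2/d}}{8\pi}\Big\}.
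\]
\end{cor}

Error $\varepsilon$ thus requires $n\ge(8\pi\varepsilon)^{-d/2}$, while $O(d\varepsilon^{-1}\log(1/\varepsilon))$ examples suffice without monotonicity \cite[Ch.~12]{dgl}. The example in the introduction is the case $d=400$, $n=10^9$.

\section{\dr{} with Tuned Radii}\label{sec:tuned}

In \cite{zhu} the radii are cross-validated and the classes are normalized by their counts. The price and the class weights then depend on the labels. No theorem about monotone rules can allow arbitrary tuning, because every rule is a label-dependent choice among $n+1$ monotone ones. Indeed, let the $j$-th rule follow the given rule when exactly $j$ labels are positive, predict $+1$ when more are, and predict $-1$ when fewer are.

For \dr{} the bounds do survive when the tuning is shared. Take $m$ copies of $\Sp^d$, each with its Euclidean distance, at infinite distance from one another. Each copy carries an independent field and $n$ samples as in (S). The query is drawn uniformly from a uniformly chosen copy.

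\begin{thm}\label{thm:tuned}
Let $m\ge2$. Apply \dr{} to the pooled sample, with LFDs chosen as in Proposition~\ref{prop:price}. If only one label occurs, predict it. The finite radii $\vartheta_\pm$ and the number $k\le n$ may be any measurable functions of the data and of the true fields. The expected error is at least
\[
\Err_n^*-8\sqrt{\log(mn)/m}.
\]
\end{thm}

The correction is negligible in Theorem~\ref{thm:high}(b) if $m/\log n\to\infty$, and in Theorem~\ref{thm:fixed} if $m\ge n^2$.

\section{Conclusion}

At a fixed price, two-class robust reweighting is monotone in the labels, and this property alone limits its accuracy. In the smooth isotropic models studied here, classical nearest neighbor weights already reach the limit. To do better, a rule must sometimes let a positive example count against a positive prediction, as signed weights and fitted halfspaces do.

The optimality statements are averages over Gaussian priors. They do not exclude gains from robustness on particular distributions or under distribution shift. We have not treated three or more classes, tuning on a single cluster, or embeddings learned from the labels, such as the jointly trained network in \cite{zhu}.

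\begin{thebibliography}{99}\small
\bibitem{anava} O.~Anava and K.~Y. Levy. $k^*$-nearest neighbors: from global to local. \emph{NeurIPS}, 2016.
\bibitem{barnes} R.~J. Barnes and T.~B. Johnson. Positive kriging. In \emph{Geostatistics for Natural Resources Characterization}, Reidel, 1984.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bgm} L.~Bungert, N.~Garc\'ia Trillos and R.~Murray. The geometry of adversarial training in binary classification. arXiv:2111.13613.
\bibitem{dgl} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{donoho} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19, 1991.
\bibitem{fan} J.~Fan. Local linear regression smoothers and their minimax efficiencies. \emph{Ann. Statist.} 21, 1993.
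\bibitem{gao} R.~Gao, L.~Xie, Y.~Xie and H.~Xu. Robust hypothesis testing using Wasserstein uncertainty sets. \emph{NeurIPS}, 2018.
\bibitem{hhl} A.~Harten, J.~M. Hyman and P.~D. Lax. On finite-difference approximations and entropy conditions for shocks. \emph{Comm. Pure Appl. Math.} 29, 1976.
\bibitem{jkt} M.~Jacobs, I.~Kim and J.~Tong. The $L^1$-contraction principle in optimal transport. arXiv preprint, 2020.
\bibitem{korovkin} P.~P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.
\bibitem{mpw} A.~Moitra, W.~Perry and A.~S. Wein. How robust are reconstruction thresholds for community detection? \emph{STOC}, 2016.
\bibitem{mms} R.~Morris, R.~Murray and K.~Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.
\bibitem{samworth} R.~J. Samworth. Optimal weighted nearest neighbour classifiers. \emph{Ann. Statist.} 40, 2012.
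\bibitem{topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
\bibitem{zpy} Y.~Zhang, J.~Peng and Y.~Yang. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347.
\bibitem{zhu} S.~Zhu, L.~Xie, M.~Zhang, R.~Gao and Y.~Xie. Distributionally robust weighted $k$-nearest neighbors. arXiv:2006.04004.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Proposition~\ref{prop:price} and Theorem~\ref{thm:mono}}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
The objective of \eqref{eq:lfd} equals $1+\frac12\norm{p^+-p^-}_1$. Every feasible pair satisfies $T(\sigma-p^++p^-)\le\vartheta:=\vartheta_++\vartheta_-$.

Conversely, suppose $T(\sigma-\nu')\le\vartheta$. Then $\nu'$ has total mass zero. By Kantorovich--Rubinstein duality, $\widehat P^++\nu'_-$ and $\widehat P^-+\nu'_+$ have a coupling of cost $T(\sigma-\nu')$. The part $\gamma$ of this coupling that goes from $\widehat P^+$ to $\widehat P^-$ has mass at least $1-\norm{\nu'}_1/2$. Let $\gamma_1,\gamma_2$ be its marginals, and let $t=\vartheta_+/\vartheta$, or $t=0$ if $\vartheta=0$. The pair
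\[
\widehat P^++t(\gamma_2-\gamma_1),\qquad \widehat P^-+(1-t)(\gamma_1-\gamma_2)
\]
is feasible. Its difference $\nu''=(\widehat P^+-\gamma_1)-(\widehat P^--\gamma_2)$ satisfies $\norm{\nu''}_1\le\norm{\nu'}_1$ and $T(\sigma-\nu'')\le T(\sigma-\nu')$.

Thus no $\nu'$ improves on the chosen $\nu$ in one of the criteria $\norm{\cdot}_1$, $T(\sigma-\cdot)$ without being worse in the other. Both criteria are polyhedral, so the set of points in $\R^2$ that dominate an attainable pair is a convex polyhedron. Each of its minimal points has a supporting line with two positive coefficients. This gives $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
(a) Raising labels replaces $\sigma$ by some $\sigma'\ge\sigma$. Replace $|\nu_i|$ in \eqref{eq:price} by $h(\nu_i)=|\nu_i|+\eta\nu_i^2$, and let $\nu,\nu'$ be the minimizers for $\sigma,\sigma'$. By the optimality condition there is $g$, with $g_i\in\partial h(\nu_i)$, that maximizes $\ip{\sigma-\nu}{\cdot}$ over $\lambda$-Lipschitz vectors. Define $g'$ likewise. The vectors $g\wedge g'$ and $g\vee g'$ are $\lambda$-Lipschitz, so
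\[
\ip{\sigma-\nu}{(g-g')_+}\ge0\ge\ip{\sigma'-\nu'}{(g-g')_+}.
\]
Hence $\sum_i(\nu_i-\nu_i')(g_i-g_i')_+\le0$. Since $h$ is strictly convex, every term is nonnegative, and the $i$-th term is positive if $\nu_i>\nu_i'$. Therefore $\nu\le\nu'$. As $\eta\downarrow0$, these vectors converge to the minimizers of \eqref{eq:price} of least norm.

(b) Each maximum in the first sum of \eqref{eq:test} is a nonincreasing function $\ell$ of $g$ with $\ell(g\wedge g')=\max(\ell(g),\ell(g'))$. It is therefore submodular. In the same way, each maximum in the second sum is nondecreasing and submodular. For $y\le y'$, the difference $L_{y'}-L_y$ is nonincreasing, which gives
\[
L_y(g\wedge g')+L_{y'}(g\vee g')\le L_y(g)+L_{y'}(g').
\]
If $g$ and $g'$ minimize $L_y$ and $L_{y'}$, then so do $g\wedge g'$ and $g\vee g'$, respectively. Taking $y=y'$ shows that the minimizers form a compact lattice, which has a least and a greatest element. Taking $y\le y'$ shows that both are nondecreasing.
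\end{proof}

\subsection{Proofs of Lemma~\ref{lem:oracle}, Theorem~\ref{thm:general} and Corollary~\ref{cor:rate}}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Given $\cF$ and $u$, the labels with $s(X_i)\le0$ are independent with means $G(f^\circ(X_i)+us(X_i))$. These means are nonincreasing in $u$. Since $\varphi$ is monotone, $\psi(u)=\E[2\varphi-1\mid\cF,u]$ is nonincreasing as well. A nondecreasing and a nonincreasing function of one real variable have nonpositive covariance under any law. Thus
\[
\E[G(u)\psi(u)\mid\cF]\le\E[G(u)\mid\cF]\,\E[\psi(u)\mid\cF]\le|\E[G(u)\mid\cF]|.\qedhere
\]
\end{proof}

We now fix $x$ and some notation. Let $\cH$ be the reproducing kernel Hilbert space of $K$, and put $K_x=K(x,\cdot)$ and $\delta=\delta(x,\cdot)$. By (A), the constant $1$ lies in $\cH$ with norm at most $a_0^{-1/2}$, so $\delta^2=2-2K_x\in\cH$. The field $\tf=f-f(x)K_x$ is independent of $f(x)$, and $\Var\tf(z)\le\delta(z)^2$. We write $\PP_u,\E_u$ for conditioning on $f(x)=u$, under which $f=uK_x+\tf$. Integrals over $\Xi$ are against $\mu$. The variable $N$ is standard normal, with distribution function $\Phi$. Constants $C$ do not depend on $n$.

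We will use the central limit theorem in the following form. Suppose that, given a $\sigma$-field, some summands are independent, centered and uniformly $o(1)$. Suppose that their conditional variances add up to $b_n+o_{\PP}(1)$, with $b_n$ deterministic and bounded. Then the conditional characteristic function of their sum is $e^{-b_nt^2/2}+o_{\PP}(1)$. The sum therefore behaves asymptotically as a $\mathcal N(0,b_n)$ variable independent of the $\sigma$-field.

The proof of Theorem~\ref{thm:general} uses two further lemmas.

\begin{lemma}\label{lem:dual}
Let $s$ attain the minimum in
\begin{equation}\label{eq:J}
J=\min\Big\{\norm{s}_\cH^2+n\beta^2\int s_+^2:\ s\in\cH,\ s(x)=1\Big\}.
\end{equation}
Then $v:=v_n(x)$ equals $1/J$, and $w=n\beta^2vs_+$ attains \eqref{eq:v}. Moreover,
\begin{gather}
h(x)-\int wh=v\ip{s}{h}_\cH\qquad\text{for all }h\in\cH,\label{eq:el}\\
\Big|1-\int w\Big|+\int\delta^2w\le C\sqrt v,\qquad \sqrt v\,\sup s\to0,\qquad \frac1n\int\delta^2w^2=o(v).\label{eq:est}
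\end{gather}
In particular $v\to0$.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:J} is strictly convex, differentiable and coercive, so $s$ exists. The first-order condition says that $\ip{s}{h}_\cH+n\beta^2\int s_+h$ is a fixed multiple of $h(x)$. Taking $h=s$ shows that the multiple is $J$.

With $w=n\beta^2s_+/J$, the variable $f(x)-\int wf$ therefore corresponds to $s/J\in\cH$. The objective of \eqref{eq:v} equals $J^{-2}(\norm{s}_\cH^2+n\beta^2\int s_+^2)=1/J$. For any $w'\ge0$ with objective value $v'$, the Cauchy--Schwarz inequality gives
\[
1\le\Big(s(x)-\int w's\Big)+\int w's_+\le\sqrt{Jv'}.
\]
So $v=1/J$, and \eqref{eq:el} holds.

Since $\norm{s}_\cH\le v^{-1/2}$, taking $h=1$ and $h=\delta^2$ gives the first estimate in \eqref{eq:est}. The function $\sqrt v\,s$ is $1$-Lipschitz for $\delta(\cdot,\cdot)$, and $\int vs_+^2\le1/(n\beta^2)$. By compactness and full support, $\delta$-balls of a given radius have measure bounded away from zero. This forces the second estimate. The third follows from the first two, as $n^{-1}\int\delta^2w^2\le\beta^2v\sup s\int\delta^2w$.
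\end{proof}

\begin{lemma}\label{lem:vote}
Let $G(t)=\tanh(\beta t)$, let $\bar v=\bar v_n>0$ tend to zero, and let $\eta\in(0,1)$. Suppose that statistics $V_n$ satisfy the following conditions, with norms taken under $\PP_u$.
\begin{enumerate}
\item[(i)] $\norm{V_n-G(u)/\beta}_4\le C(1+u^2)\sqrt{\bar v}$ for all $u$.
\item[(ii)] For each fixed $a$ and $u=a\sqrt{\bar v}$, we have $(V_n-u)/\sqrt{\bar v}=Z_n+E_n$, where $Z_n\Rightarrow N$ and $\limsup\norm{E_n}_4\le\eta$.
\end{enumerate}
Then the rule that predicts $\sign V_n$ has
\[
\limsup\frac{\Reg_n}{\bar v}\le\frac\beta{\sqrt{2\pi}}\Big(\frac1{2(1-\sqrt\eta)^2}+2\eta\Big).
\]
\end{lemma}

\begin{proof}
We have $\Reg_n\le(2\pi)^{-1/2}\int e^{-u^2/2}|G(u)|\,\PP_u(uV_n\le0)\,du$. By (i) and Markov's inequality, the range $|u|\ge1$ contributes $O(\bar v^2)$. For $u=a\sqrt{\bar v}\in[-1,1]$, the probability is at most $\min(1,Ca^{-4})$. By (ii), its upper limit is at most
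\[
\Phi(-(1-\sqrt\eta)|a|)+\min(1,\eta^2a^{-4}).
\]
Use $|G(u)|\le\beta|u|$ and the reverse Fatou lemma. The claim follows from $\int|a|\Phi(-|a|)\,da=\frac12$ and $\int|a|\min(1,\eta^2a^{-4})\,da=2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $s,w,v,J$ from Lemma~\ref{lem:dual}.

\emph{Lower bounds.} Lemma~\ref{lem:oracle} gives
\begin{equation}\label{eq:min}
\Reg_n^*(x)\ge\E\min\big\{\E[G(u)_+\mid\cF],\ \E[G(u)_-\mid\cF]\big\}.
\end{equation}
Under $\PP_u$ we have $f^\circ=\tf+u(K_x-s)$. The function $K_x-s$ vanishes at $x$. It thus lies in the reproducing kernel space of $\tf$, with squared norm $\norm{s}_\cH^2-1$. By the Cameron--Martin formula, the law of $f^\circ$ under $\PP_u$ has density
\[
\exp\big(uA-u^2(\norm{s}_\cH^2-1)/2\big)
\]
with respect to its law under $\PP_0$. Here $A$ is a function of $f^\circ$ with law $\mathcal N(0,\norm{s}_\cH^2-1)$ under $\PP_0$.

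A label with mean $G(t)$ equals $y$ with probability $e^{\beta yt}/(2\cosh\beta t)$, and $(\log\cosh)''\le1$. Multiply the displayed density by the likelihood ratios of the revealed labels and by the normal density of $u$. The joint density of $u$ and the data generating $\cF$, with respect to $du\otimes\PP_0$, is then at least $(2\pi)^{-1/2}\exp(u\Delta-u^2\widehat J/2)$, where
\[
\Delta=A+\beta\sum_is_+(X_i)\big(Y_i-G(f^\circ(X_i))\big),\qquad
\widehat J=\norm{s}_\cH^2+\beta^2\sum_is_+(X_i)^2 .
\]
Substituting in \eqref{eq:min}, we obtain
\begin{equation}\label{eq:lower}
\Reg_n^*(x)\ge\frac1{\sqrt{2\pi}}\int_0^\infty G(u)\,\E_0\exp\big(-u|\Delta|-u^2\widehat J/2\big)\,du .
\end{equation}

We have $\E_0\Delta^2\le J=\E_0\widehat J$ and $J\ge1$. Also $G(u)\ge u\tanh\beta$ on $[0,1]$. Restrict \eqref{eq:lower} to $u\le\sqrt v$ and apply Jensen's inequality. The result is at least $e^{-3/2}v\tanh\beta/(2\sqrt{2\pi})$, which proves (a).

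By \eqref{eq:est}, $\Var(v\widehat J)\le\beta^2v(\sup s)^2\to0$, so $v\widehat J\to1$ in probability. Given $f^\circ$ and the features, the label terms of $\sqrt v\Delta$ are independent, centered and uniformly $o(1)$ under $\PP_0$. Their total variance is $v(\widehat J-\norm{s}_\cH^2)$ minus a nonnegative term whose expectation is at most
\[
n\beta^4v\int\delta^2s_+^2=\frac1{nv}\int\delta^2w^2\to0.
\]
Adding $\sqrt vA$, we get $\sqrt v\Delta\Rightarrow N$. Put $u=a\sqrt v$ in \eqref{eq:lower}. Fatou's lemma and the identity $\E e^{-a|N|-a^2/2}=2\Phi(-a)$ yield
\[
\liminf\frac{\Reg_n^*(x)}v\ge\frac\beta{\sqrt{2\pi}}\int_0^\infty2a\Phi(-a)\,da=\frac\beta{2\sqrt{2\pi}}.
\]

\emph{Upper bound.} Fix a small $\eta>0$ and let $B_0=\{\delta\le\eta\}$. Choose $M$ with $\norm{(|N|+1-M)_+}_4\le\eta^3$. Let $Q$ equal $G^{-1}$ on $[-G(M),G(M)]$ and be constant on either side. It is nondecreasing and has a finite Lipschitz constant $L\ge1/\beta$. Partition $\Xi\setminus B_0$ into finitely many sets $B_1,B_2,\dots$ of $\delta$-diameter at most $\eta^3/L$. Define
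\[
W_j=\int_{B_j}w,\qquad S_j=\frac1n\sum_{X_i\in B_j}w(X_i)Y_i,\qquad
V_n=\frac{S_0}\beta+\sum_{j\ge1}W_j\,Q(S_j/W_j),
\]
omitting terms with $W_j=0$. The rule $\sign V_n$ is monotone. We check the conditions of Lemma~\ref{lem:vote} with $\bar v=v$.

By \eqref{eq:est}, $\sum_{j\ge1}W_j\le C\sqrt v/\eta^2$. Put $\bar S_j=\E[S_j\mid f]=\int_{B_j}wG(f)$. Given $f$, the summands of $S_j$ are independent and bounded by $\beta^2v\sup s=o(\sqrt v)$. Expanding the fourth moment gives
\[
\norm{S_j-\bar S_j}_4\le C\Big(\frac1n\int_{B_j}w^2\Big)^{1/2}+o(\sqrt v).
\]
This is $O(\sqrt v)$ for $j=0$, and $o(\sqrt v)$ for $j\ge1$ by \eqref{eq:est}. By \eqref{eq:el}, under $\PP_u$,
\[
\int wf=(1-v)u+\int w\tf,\qquad \int w\tf\sim\mathcal N\big(0,v^2(\norm{s}_\cH^2-1)\big).
\]

For (i), expand $G(f)=G(u)+G'(u)(f-u)+O((f-u)^2)$. Since $f-u=\tf-u\delta^2/2$, the remainder has $L^4$ norm at most $C(1+u^2)\delta^2$. Integrating against $w$ shows that $\norm{\int wG(f)-G(u)}_4\le C(1+u^2)\sqrt v$. The sets $B_j$ with $j\ge1$ contribute $O(\sqrt v)$ both to this integral and to $V_n$. So (i) holds, with a constant that depends on $\eta$.

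For (ii), let $u=a\sqrt v$ and $Z_n=v^{-1/2}\big(\int w\tf+(S_0-\bar S_0)/\beta\big)$. The conditional variance of $S_0/\beta$ is
\[
\frac1{n\beta^2}\Big(\int_{B_0}w^2-\bar S_0^2\Big)=v^2(J-\norm{s}_\cH^2)+o_{\PP}(v),
\]
because $\bar S_0=O_\PP(\sqrt v)$. Hence $Z_n\Rightarrow N$. Up to $o(\sqrt v)$ in $L^4$, the remainder $\sqrt vE_n$ equals
\[
\int_{B_0}w\Big(\frac{G(f)}\beta-f\Big)+\sum_{j\ge1}\Big(W_jQ(\bar S_j/W_j)-\int_{B_j}wf\Big).
\]
As $|G(t)/\beta-t|\le C|t|^3$, the first term has $L^4$ norm at most $C\int_{B_0}w(\delta^3+|u|^3)\le C\eta\sqrt v+o(\sqrt v)$. Choose $z_j\in B_j$. The $j$-th term of the sum is bounded in absolute value by
\[
(\beta L+1)\int_{B_j}w\,|f-f(z_j)|+W_j(|f(z_j)|-M)_+ ,
\]
whose $L^4$ norm is at most $C\eta^3W_j$ when $|u|\le1$. Thus $\limsup\norm{E_n}_4\le C\eta$, with $C$ independent of $\eta$ and $a$. Apply Lemma~\ref{lem:vote} and let $\eta\downarrow0$.
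\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For $\tau\le1$, use $s=1-\delta^2/\tau$ in \eqref{eq:J}. This gives $J\le C\tau^{-2}+n\beta^2B\tau^{d/2}$, with $C$ depending only on $a_0$. Take $\tau=n^{-2/(d+4)}$ and apply Theorem~\ref{thm:general}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
\emph{Expansion of the field.} Along a unit-speed great circle, the $j$-th derivative of $z^{\otimes p}$ has norm at most $p^j$. Hence $f$ has three bounded derivatives in $L^2$ along such circles. Let $M_t$ be the average of $\tf$ over $\{z:\ip{x}{z}=1-t\}$. We have $\tf(x)=0$, and first derivatives cancel in the average. Therefore
\begin{equation}\label{eq:shell}
M_t=tD+O(t^{3/2})
\end{equation}
in $L^2$, and in every $L^p$ by Gaussianity. Here $D$ is the second derivative of $\tf$ at $x$, averaged over directions. Differentiating the covariance gives $\Cov(D,f(z))=S(\ip{x}{z})$, where
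\[
S(q)=\frac{1-q^2}d\,\kappa''(q)-q\kappa'(q)+\kappa'(1)\kappa(q).
\]
Thus $S(1)=0$ and $\Var D=\lim_{t\downarrow0}S(1-t)/t=\Gamma^2$.

Let $P$ be a random integer with law $(a_p)$. It is not constant, and it equals zero with positive probability. We have $\Gamma^2=\Var P+2\kappa''(1)/d>0$. For $0\le q<1$, we have $S(q)\ge-\Cov(P,q^P)>0$. Hence $S(1-t)/t$ is bounded away from zero on $(0,1]$. For $q<0$, assumption (S) gives $S(q)\ge\kappa'(1)\kappa(q)$.

Write $\tau=\tau_n$ and $\bar v=d\Gamma^2\tau^2/(d+4)$. The variable $1-\ip{x}{X_1}$ has distribution function $F(t)\sim c_dt^{d/2}$ as $t\downarrow0$, and our choice of $k$ gives
\begin{equation}\label{eq:k}
k\tau^2\to\frac{(d+2)(d+4)}{2d\beta^2\Gamma^2}.
\end{equation}

\emph{Lower bound.} The function $S(\ip{x}{\cdot})$ lies in $\cH$, has norm $\Gamma$, and is orthogonal to $K_x$. Use $s=K_x-S(\ip{x}{\cdot})/(\Gamma^2\tau)$ in \eqref{eq:J}. For large $n$, the bounds on $S$ show that $s(z)>0$ only if $t=1-\ip{x}{z}\le C\tau$. In that range $s(z)=1-t/\tau+O(\tau)$. Since $\int_0^1(1-r^{2/d})^2dr=8/((d+2)(d+4))$, we obtain
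\[
J\le1+\frac1{\Gamma^2\tau^2}+(1+o(1))\frac{8\beta^2k}{(d+2)(d+4)}=\frac{1+o(1)}{\bar v}.
\]
Theorem~\ref{thm:general}(b) gives the lower bound.

\emph{Upper bound.} Number the samples by distance from $x$, and put $t_i=1-\ip{x}{X_i}$ and $V_n=\beta^{-1}\sum_{i\le k}w_iY_i$. The weight $w_i$ is the integral of $\frac{d+2}2(1-r^{2/d})$ over $[(i-1)/k,i/k]$. So the weights are nonnegative, are $O(1/k)$, and sum to one. The $F(t_i)$ are uniform order statistics. Hence every fixed $L^p$ norm of $t_k$ is $O(\tau)$, and $\max_{i\le k}|t_i/\tau-(i/k)^{2/d}|\to0$ in probability. Riemann sums give
\begin{equation}\label{eq:riemann}
\frac1\tau\sum_iw_it_i\to\frac d{d+4}\ \text{ in probability},\qquad k\sum_iw_i^2\to\frac{2(d+2)}{d+4}.
\end{equation}

Given the field and the $t_i$, the variables $\tf(X_i)-M_{t_i}$ are independent and centered. Their unconditional $L^4$ norms are $O(\sqrt\tau)$, and $\sum w_i^2=O(\tau^2)$. Expanding the fourth moment and using \eqref{eq:shell}, we get
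\begin{equation}\label{eq:lin}
\Big\lVert\sum_iw_i\tf(X_i)-D\sum_iw_it_i\Big\rVert_4=O(\tau^{3/2}).
\end{equation}
The label noise $\zeta=\beta^{-1}\sum_iw_i(Y_i-G(f(X_i)))$ has $L^4$ norm $O(\tau)$. Under $\PP_u$ we have $f(X_i)-u=\tf(X_i)+O(|u|t_i)$. Expanding $G$ at $u$ with a quadratic remainder now gives condition (i) of Lemma~\ref{lem:vote}.

For $u=a\sqrt{\bar v}$, the bound $|G(t)/\beta-t|\le C|t|^3$ and \eqref{eq:lin} give
\[
V_n-u=D\sum_iw_it_i+\zeta+O(\tau^{3/2})\quad\text{in }L^4 .
\]
Given the field and the features, the summands of $\zeta$ are independent, centered and $o(\tau)$. Their total variance is $(1+o_\PP(1))\beta^{-2}\sum w_i^2$. By \eqref{eq:k} and \eqref{eq:riemann}, $D\sum w_it_i+\zeta$ is asymptotically normal with variance
\[
\frac{d^2\,\Gamma^2\tau^2}{(d+4)^2}+\frac{4d\,\Gamma^2\tau^2}{(d+4)^2}=\bar v .
\]
So condition (ii) holds for every $\eta$. Lemma~\ref{lem:vote} gives the matching upper bound.
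\end{proof}

\subsection{Proofs of Theorem~\ref{thm:high} and Corollary~\ref{cor:half}}

For $t\in[0,1)$ and $r=\sqrt{1-t^2}$, the cap $\{z:\ip{x}{z}\ge t\}$ has measure
\[
r^d\int_0^1\frac{y^{d-1}\,dy}{\sqrt{1-r^2y^2}}\Big/\int_0^\pi\sin^{d-1}\theta\,d\theta .
\]
Replacing $r$ inside the integral by $0$ and by $1$ gives
\begin{equation}\label{eq:cap}
\frac{(1-t^2)^{d/2}}{\pi d}\le\PP(\ip{x}{X_1}\ge t)\le\frac{(1-t^2)^{d/2}}2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Write $f=\sum_p\sqrt{a_p}f_p$, where the $f_p$ are independent centered Gaussian fields with covariances $\ip{z}{z'}^p$. Put $m_\rho=\sum_p\sqrt{a_p}\rho^pf_p(x)$. Then $\Var m_\rho=\kappa(\rho^2)$ and $\Cov(m_\rho,f(z))=\kappa(\rho\ip{x}{z})$. In particular,
\[
e(\rho)=\tfrac12-\tfrac12\E[G(f(x))\sign m_\rho].
\]

(a) Condition on the features and set $\rho=\hat\rho$, which is less than one almost surely. Let $b=\kappa(\rho)/\kappa(\rho^2)\ge1$ and $Z=f(x)-bm_\rho$. Then
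\[
\Cov(Z,f(z))=r(\ip{x}{z}),\qquad r(q)=\kappa(q)-b\,\kappa(\rho q).
\]
We have $\Var Z=r(1)$, which is positive since $0<a_0<1$.

We claim that $r\le0$ on $[-1,\rho]$. For $q\le0$, this follows from $0\le\kappa(q)\le\kappa(\rho q)$. For $0<q\le\rho$, the convexity of $t\mapsto\log\kappa(e^t)$ shows that $\kappa(q)/\kappa(\rho q)$ is nondecreasing in $q$. Its value at $q=\rho$ is $b$, which proves the claim.

Apply Lemma~\ref{lem:oracle} with $s=r(\ip{x}{\cdot})/r(1)$. By the claim, $\cF$ contains no labels. The field $f^\perp=f-Zs$ is uncorrelated with $Z$, and hence independent of it. It determines $f^\circ=f^\perp-f^\perp(x)s$, and $f^\perp(x)=bm_\rho$. Therefore, still given the features,
\[
\E\big|\E[G(f(x))\mid\cF]\big|\le\E\big|\E[G(bm_\rho+Z)\mid f^\perp]\big|=\E[G(f(x))\sign m_\rho].
\]
The last step uses that $t\mapsto\E G(t+Z)$ is odd and nondecreasing. Averaging over the features proves (a).

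(b) Let $\rho=\sqrt{1-\alpha^{-2}}$. Number the samples by distance from $x$, and put $q_i=\ip{x}{X_i}$. By \eqref{eq:cap}, the expected number of samples with $q_i\ge t$ tends to zero if $t>\rho$. It grows exponentially in $d$ if $0\le t<\rho$. If $\rho=0$, symmetry also gives $\max_{i\le n}|q_i|\to0$ in probability. In all cases $\max_{i\le k}|q_i-\rho|\to0$ in probability. Since $e$ is bounded and continuous, (a) yields $\liminf\Err_n^*\ge e(\rho)$.

Write $X_i=q_ix+\sqrt{1-q_i^2}\,U_i$, where the $U_i$ are independent uniform unit vectors orthogonal to $x$. The bound \eqref{eq:cap} in dimension $d-1$ and $\log k=o(d)$ give $\max_{i<j\le k}|\ip{U_i}{U_j}|\to0$ in probability. Given the features, both $\Cov(f(X_i),f(X_j))$ and $\Cov(f(X_i),m_\rho)$ therefore converge to $\kappa(\rho^2)=\Var m_\rho$, in probability and uniformly over distinct $i,j\le k$.

Let $\bar G(t)=\E G(t+\sqrt{1-\kappa(\rho^2)}\,N)$. Since $G$ is bounded and continuous almost everywhere, both $\E Y_iY_j$ and $\E Y_i\bar G(m_\rho)$ converge uniformly to $\E\bar G(m_\rho)^2$. Expanding the square gives
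\[
\frac1k\sum_{i\le k}Y_i-\bar G(m_\rho)\to0\quad\text{in }L^2.
\]
The function $\bar G$ is odd and strictly increasing, and the law of $m_\rho$ is continuous and does not depend on $d$. So $k$-NN predicts $\sign m_\rho$ with probability tending to one, and its error tends to $e(\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
The correlation in the definition of $e$ is
\[
\frac{1+\rho}{\sqrt{2(1+\rho^2)}}=\cos\Big(\frac\pi4-\arctan\rho\Big).
\]
Two standard normals with correlation $\cos\theta$ have opposite signs with probability $\theta/\pi$. This gives the formula for $e$, and hence $e(\rho)\ge\max\{1/4-\rho/\pi,\ (1-\rho^2)/(4\pi)\}$.

The standard bound $\E e^{t\ip{x}{X_1}}\le e^{t^2/(2(d+1))}$ implies $\E\hat\rho\le\sqrt{2\log(n+1)/(d+1)}$. By \eqref{eq:cap} and a union bound, $1-\hat\rho^2\ge n^{-2/d}$ with probability at least $1/2$. Now apply Theorem~\ref{thm:high}(a).
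\end{proof}

\subsection{Proof of Theorem~\ref{thm:tuned}}

\begin{proof}
Let $\bar n=mn$. Almost surely, the pairwise distances within the copies are jointly linearly independent over $\mathbb Q$. Indeed, a nontrivial rational combination of them is real analytic on the connected set of configurations with distinct points. It is not identically zero, since it is not differentiable where two points with a nonzero coefficient meet. Its zero set is therefore null, and there are countably many combinations.

Multiplying both class weights by a constant does not change the rule. We may thus take $\omega_+$ and $\omega_-$ to be the numbers of negative and positive labels, which are positive integers with sum $\bar n$. By Proposition~\ref{prop:price}, the LFD difference minimizes \eqref{eq:price} for some $\lambda>0$. That problem separates over the copies. If only one label occurs, then $\nu=\sigma$ for all parameters, so this case is covered as well.

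Fix such integer weights and one copy. Problem \eqref{eq:price} is the network flow program
\[
\min_{\gamma,\nu^+,\nu^-\ge0}\ \sum_i(\nu_i^++\nu_i^-)+\lambda\sum_{i\ne j}c(x_i,x_j)\gamma_{ij}
\quad\text{subject to}\quad
\sum_{j\ne i}(\gamma_{ij}-\gamma_{ji})+\nu_i^+-\nu_i^-=\sigma_i .
\]
Its optimal set is a polytope with integral vertices. Its value is concave and piecewise linear in $\lambda$. The pieces have distinct integer intercepts in $[0,\norm{\sigma}_1]$, so there are at most $n\bar n$ breakpoints.

Away from breakpoints, two optimal vertices have the same transport cost. Rational independence then gives $\gamma_{ij}+\gamma_{ji}=\gamma'_{ij}+\gamma'_{ji}$ for all $i,j$. Their midpoint is optimal, so it cannot use an edge in both directions, and hence $\gamma=\gamma'$. The minimizer $\nu$ is thus unique and constant between breakpoints. The reciprocal of a breakpoint is a nontrivial rational combination of distances in that copy. Two copies therefore never share a breakpoint.

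Let $\Theta$ be the countable set of tuples $(\lambda,\omega_+,\omega_-,k)$ with rational $\lambda>0$, integer weights as above, and $k\le n$. For $\theta\in\Theta$, let $R_j(\theta)\in[0,1]$ be the error of the fixed-price rule on copy $j$, given its field and sample. Moving the actual price to a nearby rational shows that the tuned classifier agrees with some $\theta\in\Theta$ on all copies but at most one. Its conditional error is at least
\[
\inf_{\theta\in\Theta}\frac1m\sum_{j=1}^mR_j(\theta)-\frac1m .
\]

The processes $R_j$ are i.i.d., and $\E R_j(\theta)\ge\Err_n^*$ by Theorem~\ref{thm:mono}. For each choice of weights there are at most $\bar n^2$ breakpoints in total. So the vector $(R_j(\theta))_{j\le m}$ takes at most $3\bar n^4$ values as $\theta$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums \cite{blm} give
\[
\E\sup_{\theta\in\Theta}\Big\{\E R_1(\theta)-\frac1m\sum_jR_j(\theta)\Big\}\le2\sqrt{\frac{2\log(3\bar n^4)}m}.
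\]
For $m\ge2$, this bound plus $1/m$ is at most $8\sqrt{\log(\bar n)/m}$.
\end{proof}

\end{document}
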